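\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\textnormal{\tiny T}}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\vone}{\boldsymbol{1}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\whu}{\widehat{\boldsymbol{u}}}
\newcommand{\whv}{\widehat{\boldsymbol{v}}}
\newcommand{\whpi}{\widehat{\boldsymbol{\pi}}}
\newcommand{\whM}{\widehat{M}}
\newcommand{\whchi}{\widehat{\chi}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{rem}[lem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\square$\par\medskip}

\begin{document}

\title{Traffic lights, interpolation and drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
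\maketitle

\begin{abstract}
A traffic light shows red and green in turn, for $\ell$ units of time
each, and a car arrives with probability $p<1/2$ in each unit.  Finch,
Latouche, Louchard and Meini approximated the law of the longest line
by matrix-analytic methods and the clumping heuristic.  We give a
short, elementary proof of their approximation for any fixed $\ell$,
$p$ and initial line.  The constants come in closed form, and the
error is exponentially small in the level, uniformly in the time
horizon.
\end{abstract}

\section{Introduction}
\label{s:introduction}

A signal repeats a cycle of $\ell$ red units of time followed by
$\ell$ green ones.  Each unit independently brings one car with
probability $p$ and none with probability $q=1-p$, and each green unit
lets at most one car through.  We suppose that $0<p<q$ and write
$\rho=p/q$.  Starting from a fixed integer $S_0\geq0$, the number of
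waiting cars evolves as
\[
S_t=(S_{t-1}+X_t)^+ ,
\]
where $X_t$ is the number of arrivals in unit $t$, reduced by one if
the light is green.

Let $Z_n=S_{2\ell n}$ be the line at the end of the $n$th cycle, and
let $\xi_n$ be the sum of the $X_t$ over that cycle.  Red increments
are non-negative and green ones are non-positive, so that
$Z_n=(Z_{n-1}+\xi_n)^+$.  The $\xi_n$ are independent copies of a
variable $\xi$ such that $\xi+\ell$ is binomial$(2\ell,p)$; thus,
\begin{equation}
   \label{e:xi}
|\xi|\leq\ell, \qquad \E\xi=-\ell(q-p), \qquad
\E z^{\xi}=\bigl((q+pz)^2/z\bigr)^{\ell}.
\end{equation}
Congestion up to time $T$ is measured by either of the maxima
\[
M_T=\max_{0\leq n\leq T/(2\ell)}Z_n, \qquad
\whM_T=\max_{0\leq t\leq T}S_t .
\]

The main result of Finch, Latouche, Louchard and Meini
\cite[Lemmas 4.1 and 5.2]{fllm} is the pair of approximations, for
large $k$,
\begin{equation}
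   \label{e:goal}
\P[M_T<k]\approx\exp\Bigl(-\frac{\chi_\ell}{2\ell}T\rho^{2k}\Bigr),
\qquad
\P[\whM_T<k]\approx\exp\Bigl(-\frac{\whchi_\ell}{2\ell}T\rho^{2k}\Bigr).
\end{equation}
It extends the work of Finch and Louchard \cite{fl1,fl2} on
$\ell\leq3$.  The exponential form is taken from the Poisson clumping
heuristic (Aldous~\cite{aldous}), and the constants are expressed
through the matrices of two Quasi-Birth-and-Death (QBD) processes.

We prove that, for fixed $\ell$, $p$ and $S_0$, both approximations
hold with an error $O(\theta^k)$, uniformly in $T$, for an explicit
$\theta<1$.  The constants are
\begin{equation}
   \label{e:chi}
\chi_\ell=\ell q^2c^2, \qquad \whchi_\ell=\rho^{-\ell}\chi_\ell,
\qquad\mbox{with}\quad
c=(1-\rho^2)\prod_{2\leq j\leq\ell}\frac{1-\mu_j}{\mu_1-\mu_j},
\end{equation}
where $\mu_j$ is the root of larger modulus of
\[
s_j(z)=(q+pz)^2-\omega^{j-1}z, \qquad \omega=e^{2\pi\mathbf{i}/\ell},
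\quad 1\leq j\leq\ell .
\]
The quadratics $s_j$ and the number $c$ already appear in
\cite[Section 3]{fllm}.  The first identity in (\ref{e:chi}) was
conjectured in \cite{fl2}, and the second in \cite[Section 5]{fllm}.

The shape of the limit law is classical.  Rigorous results of this
kind are due to Iglehart~\cite{iglehart} for the GI/G/1 queue, and to
Karlin and Dembo~\cite{kd} and Asmussen and Perry~\cite{ap} for
Markov-dependent input; Grusea and Mercier~\cite{gm} give a later
treatment of the lattice case.  The usual route is to find the tail of
the supremum of the unreflected walk by renewal theory, to deduce the
tail of the height of one excursion, and to count excursions by a law
of large numbers.  The resulting constant involves ladder variables,
whose laws must still be determined if one wants (\ref{e:chi}).

Our proof needs neither excursions nor matrices.  We write down a
function of the line which is nearly 0 for short lines, is nearly 1
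when level $k$ is crossed, and has a nearly constant drift.  That
drift is the rate in (\ref{e:goal}), so one calculation gives the
exponential law, its constant and the error bound, for both maxima.
The ingredients have precedents.  Fitting powers of characteristic
roots to boundary values is the method of Feller
\cite[Section XIV.8]{feller} for walks with bounded jumps, and such
roots were used for the stationary traffic-light queue by
Newell~\cite{newell} and Darroch~\cite{darroch}.  Martingales for
passage times of reflected walks are found in Kennedy~\cite{kennedy},
and test functions with prescribed drift are a tool in the theory of
metastability (see Rezakhanlou and Seo~\cite{rs}).

The whole proof is in Sections \ref{s:roots} and \ref{s:passage}.  In
Section~\ref{s:moments}, we draw consequences for the mean and
variance.  In Section~\ref{s:qbd}, we check that (\ref{e:chi}) agrees
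with the matrix expressions of \cite{fllm}; there and in the appendix,
we also recover the theorems of \cite{fllm} on the stationary queue.

\section{Characteristic roots}
\label{s:roots}

Let $\sigma_j$ and $\mu_j$ be the roots of $s_j$, with
$|\sigma_j|\leq|\mu_j|$.  Their product is $\rho^{-2}$, and both
satisfy $\E z^\xi=1$ by (\ref{e:xi}).  We have $\sigma_1=1$ and
$\mu_1=\rho^{-2}$.  The $\mu_j$ are distinct, since a root of $s_j$
determines $\omega^{j-1}$.

\begin{lem}
   \label{t:roots}
The number $\theta=\max\{\rho,|\sigma_2|,\ldots,|\sigma_\ell|\}$ is
less than 1.
\end{lem}
\begin{proof}
For $j\geq2$, the root $\sigma_j$ is not in $[0,\infty)$, so that
$|\sigma_j|=|q+p\sigma_j|^2<(q+p|\sigma_j|)^2$.  Hence
$s_1(|\sigma_j|)>0$, and $|\sigma_j|$ lies outside $[1,\rho^{-2}]$.
Since $|\sigma_j|\leq\rho^{-1}$, it is less than 1.
\end{proof}

Put $a_j=\prod_{\nu\neq j}(1-\mu_\nu)/(\mu_j-\mu_\nu)$.  Lagrange's
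interpolation formula reads
\begin{equation}
   \label{e:lagrange}
\sum_{1\leq j\leq\ell}a_jQ(\mu_j)=Q(1)
\qquad\mbox{for all polynomials $Q$ of degree less than $\ell$.}
\end{equation}
We write $a=a_1$, so that $c=(1-\rho^2)a=(q-p)a/q^2$, and we define on
the integers
\[
f(x)=\sum_{1\leq j\leq\ell}a_j\mu_j^x, \qquad
g(x)=ax+\sum_{2\leq j\leq\ell}a_j\frac{\sigma_j^{x+1}}{\sigma_j-1}.
\]
Complex conjugation permutes the triples $(\mu_j,\sigma_j,a_j)$ and
fixes the first, so $f$ and $g$ are real.  Also $a>0$, because the
real polynomial $\prod_{\nu\geq2}(z-\mu_\nu)$ has no zero in
$[1,\mu_1]$ by Lemma~\ref{t:roots}.

\begin{lem}
   \label{t:fg}
The functions $f$ and $g$ have the following properties.
\begin{itemize}
\item[(a)] $\E f(x+\xi)=f(x)$ and $\E g(x+\xi)=g(x)-\ell q^2c$ for all
  $x$.
\item[(b)] $f(x)=1$ for $0\leq x<\ell$.
\item[(c)] $\rho^{-2x}-(1-\rho^2)g(x)$ is constant for
  $-\ell\leq x\leq0$.
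\item[(d)] $f(-x)=\rho^{2x}(a+O(\theta^x))$ and $g(x)=ax+O(1)$ for
  $x\geq-2\ell$.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) holds because $\E z^\xi=1$ at every root and
$a\,\E\xi=-\ell q^2c$.  Part (b) is (\ref{e:lagrange}) with
$Q(z)=z^x$.  From $\sigma_j\mu_j=\rho^{-2}$, we get
\[
g(x)-g(x-1)=\sum_{1\leq j\leq\ell}a_j\sigma_j^x=\rho^{-2x}f(-x).
\]
By (b), this equals $\rho^{-2x}$ for $-\ell<x\leq0$, which gives (c).
Part (d) follows from the same display, the definition of $g$ and
Lemma~\ref{t:roots}.
\end{proof}

\section{Passage times}
\label{s:passage}

Property (b) will take care of the overshoot at level $k$, and
property (c) of the reflection at 0.  All implied constants below
depend on $\ell$, $p$ and $S_0$ only.

\begin{thm}
   \label{t:main}
Fix $\ell\geq1$, $0<p<1/2$ and $S_0$, and let $\chi_\ell$ and
$\whchi_\ell$ be given by (\ref{e:chi}).  Uniformly over the integers
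$k\geq0$ and $T\geq0$,
\begin{align*}
\P[M_T<k] & =\exp\Bigl(-\frac{\chi_\ell}{2\ell}T\rho^{2k}\Bigr)+O(\theta^k),
\\
\P[\whM_T<k] & =\exp\Bigl(-\frac{\whchi_\ell}{2\ell}T\rho^{2k}\Bigr)+O(\theta^k).
\end{align*}
\end{thm}
\begin{proof}
We may assume that $k$ is large, and in particular that $k>S_0+\ell$.
We inspect the line $d$ units after the start of each cycle, with
$d=0$ for $M_T$ and $d=\ell$ for $\whM_T$.  Split $\xi_n$ into the
independent parts $\alpha_n$ and $\beta_n$, where $\alpha_n$ is the
sum of the first $d$ increments of the cycle, and let $\alpha$ and
$\beta$ be generic copies.  Define
\[
Y_n=Z_{n-1}+\alpha_n, \qquad \tau=\inf\{n\geq1:Y_n\geq k\}, \qquad
u_n=\P[\tau>n].
\]
The line gains at most $\ell$ cars in $2\ell$ consecutive units of
time.  Therefore $Z_n<k+\ell$ for $n<\tau$ and, when $\tau$ is finite,
$k\leq Y_\tau<k+\ell$ and $Z_\tau<k+2\ell$.

The test function and the rate are
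\[
F(x)=h(x)-c\rho^{2k-d}g(x), \qquad \lambda=\ell q^2c^2\rho^{2k-d},
\]
where $h(x)=\E f(x+\alpha-k)$.  As
$\E\rho^{-2\alpha}=(q+p\rho^{-2})^d=\rho^{-d}$, Lemma~\ref{t:fg}(d)
gives
\begin{equation}
   \label{e:h}
h(x)=\rho^{2(k-x)}\bigl(a\rho^{-d}+O(\theta^{k-x})\bigr)
\qquad\mbox{for $x<k+\ell$.}
\end{equation}
We evaluate $\E F(Z_{\tau\wedge N})-F(S_0)$ in two ways, for an
arbitrary $N\geq0$.

\medskip\noindent{\em The drift.}
By Lemma~\ref{t:fg}(a), $\E F(x+\xi)=F(x)+\lambda$ for all $x$.  For
$-\ell\leq x\leq0$, we find from (\ref{e:h}) and Lemma~\ref{t:fg}(c)
that
\[
F(x)=a\rho^{2k-d}\bigl(\rho^{-2x}-(1-\rho^2)g(x)\bigr)+O(\lambda\theta^k)
=F(0)+O(\lambda\theta^k).
\]
Thus $\E F((x+\xi)^+)-F(x)=\lambda(1+O(\theta^k))$, uniformly in
$x\geq0$.  The event $[\tau>n]$ is determined by the first $n$ cycles,
and so, adding up the expected increments,
\begin{equation}
   \label{e:first}
\E F(Z_{\tau\wedge N})-F(S_0)
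=(1+O(\theta^k))\,\lambda\sum_{0\leq n<N}u_n .
\end{equation}

\medskip\noindent{\em The stopped value.}
The terms $F(S_0)$ and $c\rho^{2k-d}g(Z_{\tau\wedge N})$ are
$O(k\rho^{2k})$, hence $O(\theta^k)$, so only $h(Z_{\tau\wedge N})$
matters.  On $[\tau=n]$ we have $Z_n=Y_n+\beta_n$, because $Y_n>\ell$.
Now $\beta_n$ is independent of $Y_1,\ldots,Y_n$, and by
Lemma~\ref{t:fg}(a, b),
\[
\E h(y+\beta)=\E f(y-k+\xi)=f(y-k)=1 \qquad\mbox{for $k\leq y<k+\ell$.}
\]
The event $[\tau\leq N]$ therefore contributes exactly $1-u_N$ to
$\E h(Z_{\tau\wedge N})$.  On $[\tau>N]$, we have
$h(Z_N)=O(\rho^{k-Z_N})$ by (\ref{e:h}).  This contributes
$O(\rho^k)$: indeed, $\E\rho^{-\xi}=(4pq)^\ell<1$, and the inequality
$\E\rho^{-Z_n}\leq1+(4pq)^\ell\,\E\rho^{-Z_{n-1}}$ keeps
$\E\rho^{-Z_n}$ bounded.  Altogether,
\begin{equation}
   \label{e:second}
\E F(Z_{\tau\wedge N})-F(S_0)=1-u_N+O(\theta^k).
\end{equation}

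\medskip\noindent{\em Comparison.}
Put $w_N=1-\lambda\sum_{0\leq n<N}u_n$.  By (\ref{e:first},
\ref{e:second}), $w_N=u_N+O(\theta^k)$ uniformly in $N$.  Since
$\lambda=O(\theta^k)$, it follows that
\[
w_{N+1}=w_N-\lambda u_N=e^{-\lambda}w_N+O(\lambda\theta^k), \qquad w_0=1.
\]
On iteration, the errors add up to
$O(\lambda\theta^k/(1-e^{-\lambda}))=O(\theta^k)$, whence
\[
u_N=e^{-\lambda N}+O(\theta^k).
\]

Finally, take $N=\lfloor T/(2\ell)\rfloor$.  For $d=0$, we have
$\P[M_T<k]=u_{N+1}$.  For $d=\ell$, $Y_n$ is the longest line of the
$n$th cycle, so that $u_{N+1}\leq\P[\whM_T<k]\leq u_N$.  Both
$e^{-\lambda N}$ and $e^{-\lambda(N+1)}$ are within $\lambda$ of
$e^{-\lambda T/(2\ell)}$, and the theorem is proved.
\end{proof}

\begin{rem} \em
When $k\to\infty$ with $T\rho^{2k}$ bounded, the theorem shows that the
two sides of each approximation in (\ref{e:goal}) have ratio tending
to 1.  In particular, with $\chi_\ell^*=\rho^2\whchi_\ell$,
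\[
\P[\whM_T\leq\log_{q^2/p^2}T+y]\sim
\exp\Bigl(-\frac{\chi_\ell^*}{2\ell}\rho^{2y}\Bigr)
\]
as $T\to\infty$, provided that $y$ stays bounded and
$\log_{q^2/p^2}T+y$ is an integer.  This is the form conjectured in
\cite{fl1} and \cite[Eqn (4)]{fllm}, where the symbol $\chi_\ell(p)$
stands for our $\chi_\ell^*$.  Note also that \cite[Remark 4.2]{fllm}
prints the conjecture $\chi_\ell=\ell q^2c^2$ of \cite{fl2} with
$2\ell$ in place of $\ell$; the factor $\ell$ is the correct one.
\end{rem}

\begin{rem} \em
For $\ell=1$, we have $a=1$ and $\chi_1^*=p(q-p)^2/q^3$.  For
$\ell=2$, put $\kappa=\sqrt{1+4pq}$.  Then
$\mu_2=-(1+2pq+\kappa)/(2p^2)$, and
\[
a=\frac{1+2p+\kappa}{1+2q+\kappa}=\frac{1+(q-p)\kappa}{4q^2}, \qquad
\chi_2^*=\frac{(q-p)^2(1+(q-p)\kappa)^2}{8q^6}.
\]
Both values agree with those listed in \cite[Section 1]{fllm}.
\end{rem}

\section{Mean and variance}
\label{s:moments}

The error bound is strong enough to be summed over $k$.  Let $\Gamma$
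have the Gumbel distribution function $\exp(-e^{-x})$, and put
\[
L=\ln(q^2/p^2), \qquad x_T=\frac1L\ln\frac{\whchi_\ell T}{2\ell},
\qquad D_T=\lfloor x_T+\Gamma/L\rfloor .
\]
Then $\P[D_T<k]=\exp(-\rho^{2(k-x_T)})$ is the approximation to
$\P[\whM_T<k]$ in Theorem~\ref{t:main}.

\begin{cor}
Under the assumptions of Theorem~\ref{t:main}, the means of $\whM_T$
and $D_T$ differ by $o(1)$ as $T\to\infty$, and so do their variances.
The same holds for $M_T$, with $\chi_\ell$ in place of $\whchi_\ell$.
\end{cor}
\begin{proof}
Let $m=\lfloor x_T/2\rfloor$ and
$\delta_k=|\P[\whM_T<k]-\P[D_T<k]|$, and observe that
$\P[D_T<k]=O(\theta^{x_T-k})$ for $k\leq m$.  We claim that
$\delta_k=O(\theta^{\max(m,|k|)})$ for every integer $k$.  For
$k\geq m$, this is the theorem.  For $0\leq k<m$, both probabilities
are at most their values at $m$, which are $O(\theta^m)$.  For $k<0$,
the first probability is zero.

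By summation by parts, the first two moments differ by at most
$\sum_k(2|k|+1)\delta_k=O(m^2\theta^m)$.  The means are $O(m)$, so the
variances differ by $O(m^3\theta^m)$.  The argument for $M_T$ is
identical.
\end{proof}

Since $\E\Gamma$ is Euler's constant $\gamma$, we obtain
\[
\E\whM_T=\frac{\ln T+\gamma+\ln(\chi_\ell^*/(2\ell))}{L}+\frac12
+\varphi(x_T)+o(1),
\]
where $\frac12-\varphi(x)$ is the expected fractional part of
$x+\Gamma/L$; the function $\varphi$ has period 1 and average zero.
The variance of $D_T$ also has period 1 in $x_T$, and its difference
from $\pi^2/(6L^2)+1/12$ is the second periodic term of
\cite[Section 1]{fllm}.  We do not estimate the amplitudes of these
terms.

\section{QBD representation}
\label{s:qbd}

To compare constants with \cite{fllm}, we need the stationary
distribution $(\pi_n)$ of $\{Z_n\}$.  Let $W_n=\xi_1+\cdots+\xi_n$ and
$W^*=\sup_{n\geq0}W_n$.

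\begin{lem}
   \label{t:pi}
For $n\geq0$, we have $\P[W^*\geq n]=f(-n)$ and
\begin{equation}
   \label{e:pi}
\pi_n=f(-n)-f(-n-1)=\rho^{2n}(c+O(\theta^n)).
\end{equation}
\end{lem}
\begin{proof}
Stop the martingale $\{f(W_m-n)\}_{m\geq0}$ when $W_m\geq n$ for the
first time.  By Lemma~\ref{t:fg}(b, d), it is bounded, it ends at 1 if
that time is finite, and it tends to 0 otherwise, as $W_m\to-\infty$.
This gives the first claim.  The variable $W^*$ has the same law as
$(\xi+W^*)^+$ with $\xi$ independent of $W^*$, so that its law is the
stationary distribution of the irreducible chain $\{Z_n\}$.
\end{proof}

Two QBDs are used in \cite{fllm}.  The first is $\{Z_n\}$ with its
states grouped in levels of size $\ell$.  The second is $\{S_t\}$ with
the phase $t\bmod2\ell$.  With phases numbered from 0, their blocks
for a change of level $m\in\{-1,0,1\}$ away from the boundary are
\begin{align*}
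(A_m)_{ij} & =\P[\xi=m\ell+j-i], && 0\leq i,j<\ell,\\
(\ca_m)_{i,i+1} & =\P[X_{i+1}=m], && 0\leq i<2\ell,
\end{align*}
where the indices of $\ca_m$ are read modulo $2\ell$ and its other
entries are zero.

Let $G$ and $H$ be the matrices of first passage probabilities one
level down and one level up for the first process without its
boundary, and let $\widehat G$ and $\widehat H$ be those for the
second.  The drift is negative, so $G$ is stochastic, and conditioning
on the first step gives
\begin{equation}
   \label{e:GH}
A_{-1}+A_0G+A_1G^2=G, \qquad A_1+A_0H+A_{-1}H^2=H.
\end{equation}
The vector $H^n\vone$ lists the probabilities of ever climbing $n$
levels.  The same facts hold for the second process.

Define $\vu=(\rho^{2i})_{0\leq i<\ell}$ and
$\whu=(\rho^{|\ell-i|})_{0\leq i<2\ell}$.  As $\E\rho^{-2X_t}$ is
$\rho^{-1}$ on red and $\rho$ on green,
\begin{equation}
   \label{e:whu}
\widehat u_{i+1}=\widehat u_i\,\E\rho^{-2X_{i+1}} .
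\end{equation}
Let $\whpi_k$ be the vector of stationary probabilities of level $k$ in
the second QBD.  The matrix-geometric theorem (Latouche and Ramaswami
\cite[Chapter 6]{lr}) states that $\whpi_{k+1}\tr=\whpi_k\tr\widehat R$
for $k\geq0$, where $\widehat R$ is the minimal non-negative solution
of $\ca_1+\widehat R\ca_0+\widehat R^2\ca_{-1}=\widehat R$.  The next
lemma is an explicit version of \cite[Theorem 5.1]{fllm}.

\begin{lem}
   \label{t:detailed}
As $k\to\infty$, $\rho^{-2k}\whpi_k\to c\rho^{-\ell}\whu/(2\ell)$.  The
spectral radius of $\widehat R$ is $\rho^2$, with left eigenvector
$\whu$.  If $\whv$ is a corresponding right eigenvector with
$\whu\tr\whv=1$, then $(1-\rho^2)\,\whv\tr\vone=c\rho^{-\ell}$.
\end{lem}
\begin{proof}
In the stationary regime, the phase is uniform, and in phase $i$ the
line is distributed as $(Z+X_1+\cdots+X_i)^+$, with $Z$ of law
$(\pi_n)$ and independent of the increments.  The limit follows from
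(\ref{e:pi}, \ref{e:whu}).  It implies that
$\whu\tr\widehat R=\rho^2\whu\tr$, and a positive eigenvector of a
non-negative matrix belongs to its spectral radius.  Lastly,
$\rho^{-2k}\whpi_k\tr\whv$ does not depend on $k$, so it equals its
limit $c\rho^{-\ell}/(2\ell)$.  We multiply by $\rho^{2k}$, sum over
$k$, and use $\sum_k\whpi_k=\vone/(2\ell)$.
\end{proof}

\begin{thm}
   \label{t:match}
The constants (\ref{e:chi}) are those of
\cite[Lemmas 4.1 and 5.2]{fllm}, that is,
\begin{align*}
\chi_\ell & =c\,\vu\tr(I-A_0-A_1G-A_{-1}H)\vone,\\
\whchi_\ell & =(1-\rho^2)(\whv\tr\vone)\,
\whu\tr(I-\ca_0-\ca_1\widehat G-\ca_{-1}\widehat H)\vone .
\end{align*}
\end{thm}
\begin{proof}
Write $J=\vu\tr(I-A_0-A_1G-A_{-1}H)\vone$, and let $\widehat J$ be its
analogue for the second QBD.  By Lemma~\ref{t:detailed}, it suffices
to show that both equal $a\ell(q-p)=\ell q^2c$.

With $\eta=\rho^{2\ell}$, the identity $\E\rho^{-2\xi}=1$ becomes
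\begin{equation}
   \label{e:u}
\vu\tr(\eta^{-1}A_1+A_0+\eta A_{-1})=\vu\tr .
\end{equation}
Multiplying by $\vone$, we find that
$\eta^{-1}\vu\tr A_1\vone=\vu\tr A_{-1}\vone$.  Since $G\vone=\vone$,
this gives $J=\vw\tr\vone$ with $\vw\tr=\vu\tr(\eta^{-1}A_1-A_{-1}H)$.
By (\ref{e:GH}, \ref{e:u}), $\vw\tr H=\eta\vw\tr$.  Hence, if
$\eta^{-n}H^n\vone$ has a limit $\vy$, then $H\vy=\eta\vy$ and
\begin{equation}
   \label{e:J}
J=\vw\tr\vy=\vu\tr(\eta^{-1}A_1-\eta A_{-1})\vy .
\end{equation}
By Lemma~\ref{t:pi}, $(H^n\vone)_i=f(i-n\ell)$, so the limit exists
and $y_i=a\rho^{-2i}$.  A jump of size $m\neq0$ appears in $|m|$
entries of $A_1$ or of $A_{-1}$, according to its sign.  Therefore
$J=a\,\E[\xi\rho^{-2\xi}]$, and this is $a\ell(q-p)$ because
$\rho^{-2m}\P[\xi=m]=\P[\xi=-m]$.

For the second QBD, (\ref{e:whu}) is the analogue of (\ref{e:u}) with
$\eta=\rho^2$, and the same argument applies.  Let $B_i$ be the sum of
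the increments from phase $i$ until phase $\ell$ is reached.  The
unreflected line peaks in phase $\ell$, so
$(\widehat H^n\vone)_i=\P[B_i+W^*\geq n]$ for $n\geq1$, with
independent summands.  Thus
$y_i=a\,\E\rho^{-2B_i}=a/\widehat u_i$.  In (\ref{e:J}), each red phase
now contributes $ap\rho^{-1}=aq$ and each green phase $-aq\rho=-ap$,
so that $\widehat J=a\ell(q-p)$.
\end{proof}

\appendix

\section{Explicit form for $R$}

The rate matrix $R$ of the first QBD solves
$A_1+RA_0+R^2A_{-1}=R$ and has spectral radius less than 1
\cite[Chapter 6]{lr}.  We have had no use for it, but
\cite[Theorems 3.6 and 3.8]{fllm} follow quickly from the above.  They
state that
\[
R=V^{-1}\,\mathrm{diag}(\mu_j^{-\ell})\,V, \qquad
(\pi_0,\ldots,\pi_{\ell-1})
=-\Bigl(\prod_{1\leq j\leq\ell}(1-\mu_j)\Bigr)(1,0,\ldots,0)R,
\]
where $V$ has rows $\vv_j\tr=(1,\mu_j^{-1},\ldots,\mu_j^{1-\ell})$.

As $\E\mu_j^\xi=1$, equation (\ref{e:u}) holds with $\vv_j$ and
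$\mu_j^{-\ell}$ in place of $\vu$ and $\eta$.  The proposed matrix
therefore solves the equation for $R$, and its spectral radius is less
than 1.  For any such solution $K$, the matrix
$\Delta=A_1-K(I-A_0-A_1G)$ satisfies $\Delta=K\Delta G$ by
(\ref{e:GH}), and $\Delta=0$ follows by iteration.  Since $A_1$ is
triangular with non-zero diagonal, $I-A_0-A_1G$ is then non-singular
and $K$ is unique.  This proves the first formula.

For the second, extend the expression $\pi_n=f(-n)-f(-n-1)$ to negative
$n$.  It is a linear combination of the $\mu_j^{-n}$, so that
$(\pi_0,\ldots,\pi_{\ell-1})=(\pi_{-\ell},\ldots,\pi_{-1})R$.  By
Lemma~\ref{t:fg}(b), the row vector on the right is
$(f(\ell)-1,0,\ldots,0)$.  Finally,
$f(\ell)-1=-\prod_j(1-\mu_j)$, by (\ref{e:lagrange}) with
$Q(z)=z^\ell-\prod_j(z-\mu_j)$.

\begin{thebibliography}{99}

\bibitem{aldous}
D.~Aldous.
{\em Probability Approximations via the Poisson Clumping Heuristic}.
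Springer, 1989.

\bibitem{ap}
S.~Asmussen and D.~Perry.
On cycle maxima, first passage problems and extreme value theory for
queues.
{\em Stochastic Models}, 8:421--458, 1992.

\bibitem{darroch}
J.~N. Darroch.
On the traffic-light queue.
{\em Ann. Math. Statist.}, 35:380--388, 1964.

\bibitem{feller}
W.~Feller.
{\em An Introduction to Probability Theory and Its Applications},
volume~I, third edition. Wiley, 1968.

\bibitem{fllm}
S.~Finch, G.~Latouche, G.~Louchard and B.~Meini.
Traffic lights, clumping and QBDs.
{\em Stochastic Models}, 2020.  Numbering refers to arXiv:1911.01134.

\bibitem{fl1}
S.~Finch and G.~Louchard.
Conjectures about traffic light queues. arXiv:1810.03906.

\bibitem{fl2}
S.~Finch and G.~Louchard.
Traffic light queues and the Poisson clumping heuristic.
arXiv:1810.12058.

\bibitem{gm}
S.~Grusea and S.~Mercier.
Improvements on the distribution of maximal segmental scores in a
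Markovian sequence. arXiv:1803.02769.

\bibitem{iglehart}
D.~L. Iglehart.
Extreme values in the GI/G/1 queue.
{\em Ann. Math. Statist.}, 43:627--635, 1972.

\bibitem{kd}
S.~Karlin and A.~Dembo.
Limit distributions of maximal segmental score among Markov-dependent
partial sums.
{\em Adv. Appl. Probab.}, 24:113--140, 1992.

\bibitem{kennedy}
D.~Kennedy.
Some martingales related to cumulative sum tests and single-server
queues.
{\em Stochastic Process. Appl.}, 4:261--269, 1976.

\bibitem{lr}
G.~Latouche and V.~Ramaswami.
{\em Introduction to Matrix Analytic Methods in Stochastic Modeling}.
SIAM, 1999.

\bibitem{newell}
G.~F. Newell.
Queues for a fixed-cycle traffic light.
{\em Ann. Math. Statist.}, 31:589--597, 1960.

\bibitem{rs}
F.~Rezakhanlou and I.~Seo.
Scaling limit of small random perturbation of dynamical systems.
arXiv:1812.02069.

\end{thebibliography}

\end{document}
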